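# A Log-Squared Law for Age Violations in Dense Wireless Networks Loaded Beyond Their Saturation Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail of the age of information (AoI) is studied in an infinite static bipolar network with Bernoulli arrivals, infinite buffers, slotted ALOHA and Rayleigh fading. The usual analysis decouples the queues, which gives every stable link a geometric tail. We analyze the coupled queues, started empty, without approximation. Let $N$ be the effective number of interferers, $g/N$ the access probability and $s$ the normalized load. Suppose that $g>1$, that $s$ lies in an explicit nonempty interval beginning at the saturation throughput $ge^{-g}$, and that $N$ is large. Then, outside a set of deployments of probability at most $e^{-cN}$, the typical link is stable, and its first-come-first-serve (FCFS) age, measured in mean inter-arrival times, has bounded moments. We prove that nevertheless: *i)* this age exceeds $x$ with probability $\exp(-\Theta(N\log^2x))$, for all $x\ge N^2$ on a jittered grid and for $N^2\le x\le\exp(e^{cN})$ in a Poisson network, and *ii)* in the Poisson network the eventual exponential decay rate of the tail is $\exp(-e^{\Theta(N)})$. In contrast, *iii)* the decay rate stays bounded away from zero under FCFS when $s<ge^{-g}$, and under preemptive last-come-first-serve (LCFS-PR) at every fixed load. The lower bound does not need a high density. In any periodic network with access probability below one, if the arrival rate exceeds the saturation throughput of every link, then no link has an FCFS age with an exponential moment.

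## I. Introduction

The age of information [1] measures how stale a receiver's knowledge is. Control and safety applications need the probability of a large age to be small, and a small mean does not ensure this. For an isolated queue with light-tailed traffic, that probability decays geometrically. This article asks whether the same is true for a link inside a large wireless network. The answer changes at the saturation throughput, a load that can lie far below the loss of stability.

### A. Background and Motivation

Links that share a spectrum form spatially interacting queues: a busy transmitter slows its neighbors, which then stay busy for longer. Yang, Xu, Wang, Feng and Quek [2] evaluated the average and peak AoI of such a Poisson network under FCFS and LCFS-PR. They assume that a queue sees only the time-averaged activity of the other queues. Given the locations, each link then becomes a Geo/Geo/1 queue. Related approximations are used in [3], [4]. If the assumption were accurate in the tail, age guarantees for networks could be read off from single-queue results such as [5].

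Rigorous guarantees for this model come from the *dominant system*, in which all interferers are always backlogged [4], [6]. They say nothing about a link whose arrival rate exceeds its throughput in that system, called its *saturation throughput*. Yet this is the regime in which a link relies on its neighbors being idle.

Results for related models do not settle the question. Decoupling gives the asymptotic stability region of a single ALOHA channel with total access probability at most one [7]. The interference queueing networks of [8], which have a different service rule, have exponential tails throughout the stability region established there [9]. Infinite mean delays in Poisson networks [10] come from averaging over deployments, while each individual link has a geometric delay. Gamarnik and Meyn [11] constructed a scheduling policy under which a stable finite network turns light-tailed inputs into heavy-tailed queues. Bistability and metastability of random access are studied in [12], [13]. To our knowledge, the tail of the age at a fixed deployment has not been determined at loads above the saturation throughput.

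### B. Approach and Summary of Results

We use the model of [2] without the decoupling assumption. All tail probabilities are conditional on the deployment, so none of the effects below comes from averaging over unlucky links. The contributions are as follows.

- We show that a congested disk amplifies backlog geometrically from its rim to its center. This gives a lower bound on the FCFS age tail that is valid at any density (Theorem 1).
- For dense networks in an explicit window of loads above the saturation throughput, we prove a matching upper bound. The tail is $\exp(-\Theta(N\log^2x))$ for $x\ge N^2$, up to a doubly exponential cutoff in the Poisson case (Theorem 2).
- In the same window, the exponential decay rate of the tail in a Poisson network is positive but doubly exponentially small in the density (Theorem 3). Below the saturation throughput, and under LCFS-PR, it is bounded away from zero (Proposition 1).

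The upper bound borrows three ideas. We differentiate a Laplace transform as in Janson's inequality [14]. We use a potential function as in the theory of spatially coupled codes [15]. We also renormalize as in the study of noisy cellular automata [16], [17]. Those automata erase an island of errors in time linear in its size, whereas here the time is exponential, because buffers remember how long they were congested. Lemma 5 is designed to handle this.

Section II describes the model, Section III contains the analysis, and Section IV concludes. The longer proofs are in the Appendix.

**Table I. Notation Summary**

| Notation | Definition |
|---|---|
| $\Phi$; $X_i$, $y_i$ | Deployment; transmitter and receiver of link $i$ |
| $\xi$; $p$ | Arrival probability; access probability |
| $K$; $p_0$ | Interference kernel; success probability without interference |
| $N$; $g$; $s$ | Normalized density; access intensity; load |
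| $Q_i(t)$; $\zeta_i(t)$ | Queue length; indicator of a nonempty queue |
| $P_{\rm F}(x)$; $P_{\rm L}(x)$ | Age violation probability under FCFS; under LCFS-PR |

## II. System Model

### A. Network Structure

Link $i$ has a transmitter $X_i\in\mathbb R^2$ and a receiver $y_i$ at distance $r$ from it, in an independent uniform direction. The deployment $\Phi$ does not change with time. We consider two deployments of density $\lambda$.

- *Poisson:* The transmitters form a Poisson point process, to which the typical link $0$ is added.
- *Jittered grid:* Each cell of a square grid with cell area $1/\lambda$ holds one independent, uniformly placed transmitter. The typical link is that of a fixed cell, and we condition on its position.

We take $y_0=0$. At the beginning of each slot $t\ge1$, link $i$ receives $B_i(t)\sim{\rm Ber}(\xi)$ packets. In slot $t$ it draws an access variable $\nu_i(t)\sim{\rm Ber}(p)$, and it transmits if $\nu_i(t)\zeta_i(t)=1$, where $\zeta_i=\mathbf 1\{Q_i>0\}$. The fading gains $H_{ji}(t)$ are unit exponentials. All these variables are independent. The success indicator $S_i(t)$ equals one if link $i$ transmits and
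$$\frac{H_{ii}r^{-\alpha}}{\sum_{j\ne i}H_{ji}\nu_j\zeta_j|X_j-y_i|^{-\alpha}+\sigma^2/P_{\rm tx}}>\theta .$$
Here $\alpha>2$ is the path loss exponent, $P_{\rm tx}$ the transmit power, $\sigma^2$ the noise power and $\theta$ the decoding threshold. The queues are empty, with no arrivals, at all times $t\le0$, and
$$Q_i(t+1)=Q_i(t)-S_i(t)+B_i(t+1).\tag{1}$$

Put $K(x)=(1+|x|^\alpha/(\theta r^\alpha))^{-1}$, $K_{ij}=K(X_j-y_i)$ and $p_0=e^{-\theta r^\alpha\sigma^2/P_{\rm tx}}$. Given the queues and the access variables, the $S_i(t)$ are independent with means $\nu_i\zeta_i\pi_i$, where
$$\pi_i=p_0\prod_{j\neq i}(1-K_{ij}\nu_j\zeta_j).\tag{2}$$

The effective number of interferers is $N=\lambda\int K$. We choose the unit of length so that $\int K=1$. Except in Theorem 1 and Corollary 1, we take $N$ large and
$$p=g/N,\qquad \xi=p_0s/N,\tag{3}$$
with $g,s>0$ fixed. The saturation throughput is then asymptotic to $p_0ge^{-g}/N$, which corresponds to $s=ge^{-g}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha,\theta,p_0,g,s$.

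For a function $F\ge0$ of a link, let $\int F$ be its integral over the position and the uniform direction. Both deployments satisfy $\mathbb E\exp(\sum_{j\ne0}F(X_j,y_j))\le\exp(N\int(e^F-1))$; for the grid, use $1+u\le e^u$ in each cell. Hence, if $0\le F\le C_0$ and $0<\vartheta\le1/C_0$,
$$\mathbb P\Big(\sum_jF(X_j,y_j)>N\!\int\! F+u\Big)\le\exp\Big(1-\vartheta u+\vartheta^2C_0N\!\int\! F\Big).\tag{4}$$

### B. Age of Information

The age $A(t)$ of the typical link is $t$ minus the generation time of the newest packet delivered before slot $t$. That time is taken to be $0$ if no packet has been delivered. FCFS transmits the oldest packet in the buffer. LCFS-PR transmits the newest and keeps the others. Both disciplines obey (1). The FCFS violation probability is
$$P_{\rm F}(x)=\limsup_{t\to\infty}\mathbb P(\xi A(t)>x\mid\Phi),\tag{5}$$
and $P_{\rm L}(x)$ is defined in the same way under LCFS-PR. The link is *stable* if the family $Q_0(t)$ is tight given $\Phi$.

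Under FCFS and for $t>n$, we have $A(t)>n$ exactly when $Q_0(t)\ge\sum_{u=t-n}^tB_0(u)$. Taking $n=\lfloor x/\xi\rfloor$ and applying a Chernoff bound gives
$$P_{\rm F}(x)\le\sup_t\mathbb P(Q_0(t)\ge x/2\mid\Phi)+e^{-x/8}.\tag{6}$$

### C. Spatially Interacting Queues

The recursion (1) preserves the coordinatewise order of queue vectors, since at most one packet leaves a queue per slot and additional transmitters can only destroy successes. By Loynes' argument [18], $Q(t)$ increases in law to a steady state, possibly with infinite coordinates, and (5) is a limit.

The following picture guides the proofs. Above the saturation throughput, a link gains packets while all its neighbors are busy. A congested disk can therefore drain only from its rim, and the inner layers grow while the outer ones drain. A disk of radius $R$ appears with probability $e^{-\Theta(NR^2)}$ and leaves a backlog $e^{\Theta(R)}$ at its center. An age of $x$ thus requires a radius of order only $\log x$.

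## III. Analysis

We first collect three tools. We then treat the build-up of congestion and the recovery from it, and combine the two. Probabilities concerning the queues are always conditional on $\Phi$.

### A. Preliminaries

A *reference queue* $\tilde Q$ with service probability $\mu$ follows (1), with a departure occurring independently with probability $\mu$ in each busy slot. A subscript $q$ indicates its initial length.

**Lemma 1.** *Let $0<d<\eta$ and $\mu\ge e^\eta\xi$. There are $c_1,C_1>0$, depending only on $d$ and $\eta$, such that*
$$\mathbb E_qe^{d\tilde Q(t)}\le e^{dq-c_1\xi t}+C_1,\qquad\mathbb P_q(\tilde Q(t)>0)\le\frac\xi\mu+e^{dq-c_1\xi t}.\tag{7}$$

*Proof:* Let $c_1=(e^d-1)(e^{\eta-d}-1)$. A busy slot multiplies $e^{d\tilde Q}$ in mean by at most $e^{-c_1\xi}$, and an idle slot multiplies it in mean by $1+\xi(e^d-1)$. Iterating gives the first bound. It also shows that the queue avoids zero up to time $t$ with probability at most $e^{dq-c_1\xi t}$. After hitting zero, the queue agrees with a copy started empty. The busy probability of that copy increases with time, so it is at most $\xi/\mu$ by flow balance. ∎

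Define the interference field
$$I(y,t)=p\sum_jK(X_j-y)\zeta_j(t).\tag{8}$$
The next lemma takes the place of the decoupling assumption.

**Lemma 2.** *For each $\eta>0$ there is $d_0>0$ such that the following holds for large $N$. Fix $Q(t)$ and a finite set of links $i$ with $I(y_i,t)\le g+4\eta$. Let $\tilde Q_i$ be reference queues with service probabilities $\mu_i\le pp_0e^{-I(y_i,t)-\eta}$. If $f_i>0$ and $1\le f_i(q+1)/f_i(q)\le e^{d_0}$ for all $q$, then*
$$\mathbb E\Big[\prod_if_i(Q_i(t+1))\,\Big|\,Q(t)\Big]\le\prod_i\mathbb E_{Q_i(t)}f_i(\tilde Q_i(1)).\tag{9}$$

*Proof:* See Appendix A. ∎

Let $J$ be the convolution of $K$ with the uniform law on the circle of radius $r$. It is a bounded, even probability density. Define
$$s_*(g)=\sup_{0<a<1}\ g\exp\Big(-1-\frac{a\log a}{1-a}-\frac{g(1+a)}2\Big).\tag{10}$$
As $a\uparrow1$, the expression equals $ge^{-g}\exp\big((g-1)(1-a)/2+O((1-a)^2)\big)$. Hence $s_*(g)>ge^{-g}$ for every $g>1$. Below $s_*(g)$ there is a profile of busy probabilities that sustains itself, with some margin, in a fully backlogged surrounding.

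**Lemma 3.** *If $s<s_*(g)$, there are $\eta>0$, a bounded Borel set $\Omega\ni0$, and a Borel function $a:\mathbb R^2\to(0,1]$ equal to $1$ outside $\Omega$, such that $\psi=g\,J*a$ satisfies*
$$a(y)=\frac sg\,e^{\psi(y)+6\eta},\qquad y\in\Omega.\tag{11}$$

*Proof:* See Appendix B. ∎

### B. Build-Up of Congestion

Call link $i$ *$(L,\gamma)$-overloaded* if
$$pp_0\prod_{j\ne i:\ |y_j-y_i|\le L}(1-pK_{ij})\le(1-\gamma)\xi.\tag{12}$$
Let $n_m$ be the number of links with $|y_i|\le mL$.

**Theorem 1.** *Consider any locally finite deployment. Let $0<\gamma<1\le\Gamma$ and $-\log(1-p)\le\Gamma\xi$. Let $m\ge0$ be an integer such that all links with $|y_i|\le mL$ are $(L,\gamma)$-overloaded. Then*
$$P_{\rm F}(x)\ge\exp\big(-Cn_m(1+xe^{-cm})\big),\qquad x\ge0,\tag{13}$$
*where $c$ and $C$ depend only on $\gamma$ and $\Gamma$.*

*Proof:* See Appendix C. ∎

**Corollary 1.** *Consider a periodic planar deployment with $p<1$, in which $\xi$ exceeds the saturation throughput of every link. There is a constant $C$, depending on the network, such that every link has $P_{\rm F}(x)\ge e^{-C\log^2x}$ for $x\ge2$. For a periodic deployment along a line, the same hypotheses give $P_{\rm F}(x)\ge x^{-C}$.*

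*Proof:* There are finitely many links up to translation, so (12) holds for all links with a common $L$ and $\gamma$. Take $m=\lceil c^{-1}\log x\rceil$ in (13). Then $n_m=O(m^2)$ in the plane and $n_m=O(m)$ on the line. ∎

These bounds are trivial for an unstable link. The main task is to show that the link can be stable and that the order $\log^2x$ is then exact.

### C. Recovery from Congestion

A *recovery system* with parameters $(M,\varepsilon)$, where $M\ge2$ is an integer, consists of a fixed set of *good* sites of $\mathbb Z^2$ and two random objects for each good site $z$. These are a set $D_z\subset\{0,1,\dots\}$ of *down* times, and integer *fault counts* $w(z,n)\ge0$ that vanish for $n<0$. The site is *up* at all other integer times. Sites that are not good are *bad*. We extend $w$ additively to sets and require:

- **(R1)** If $z$ is up at $n-1$ and $w(z,n)=0$, then $z$ is up at $n$.
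- **(R2)** If $z,z'$ are adjacent good sites, $z$ is up at $n_0$, and $U=(n_0,n_1]$, then $|D_z\cap U|\le M\big(|D_{z'}\cap U|+w(z,U)\big)$.
- **(R3)** For every finitely supported array of integers $k_{z,n}\ge0$, we have $\mathbb P(w(z,n)\ge k_{z,n}\text{ for all }z,n)\le\varepsilon^{\sum k_{z,n}}$.

A good site is an *anchor* if it satisfies the inequality in (R2) without the term $|D_{z'}\cap U|$. Both inequalities need only be checked when $U\subset D_z$, since we may sum over the runs of down times.

**Lemma 4.** *Let $s<s_*(g)$, and let block $n$ be the set of slots $[n\Delta,(n+1)\Delta)$, where $\Delta=\lceil N/\xi\rceil$. There are constants $\ell,\beta,M_0$ such that, for large $N$ and given $\Phi$, the network defines a recovery system on $\ell\mathbb Z^2$, with one time step per block and parameters $(M_0,e^{-cN})$. It has the following properties.*

1. *For each finite set $S$ of sites, the probability over $\Phi$ that all of them are bad is at most $e^{-cN|S|}$. Adding links cannot turn a bad site good.*
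2. *Suppose that site $0$ is good. If it is up in block $n$, then $Q_0((n+1)\Delta)\le\beta N$. For $t$ in block $n$, the probability that it is up in blocks $n-1$ and $n$ and that $Q_0(t)\ge x$ is at most $Ce^{-cx}$.*
3. *A good site $z$ with no receiver in $z+\Omega$ is an anchor.*

*Proof:* See Appendix D. ∎

The axioms survive a change of scale. For an integer $\Lambda\ge4$, partition $\mathbb Z^2$ into translates of $[0,\Lambda)^2$. Call such a box good if it contains at most one bad site. Put $T=M^{10\Lambda}$ and $\mathcal T_m=[mT,(m+1)T)$.

**Lemma 5.** *A recovery system with parameters $(M,\varepsilon)$ induces one on the good boxes, with one time step per interval $\mathcal T_m$ and parameters*
$$M'=3\Lambda^2M^{\Lambda+3},\qquad\varepsilon'=(M^{12\Lambda}\varepsilon)^{\Lambda^2-1}.\tag{14}$$
*Let $z$ be a good site in a good box $\mathcal B$. If $z$ is an anchor, so is $\mathcal B$. If $z$ is down throughout $\mathcal T_m$, then $\mathcal B$ is down at $m$. For $n\in\mathcal T_m$,*
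$$\mathbb P(z\text{ is down at }n)\le\mathbb P(\mathcal B\text{ is down at }m-1)+2T\varepsilon.\tag{15}$$

*Proof:* See Appendix E. ∎

In (14), $\log M$ scales like a length and $\log(1/\varepsilon)$ scales like an area. Iteration gives the following bounds.

**Lemma 6.** *Let $s<s_*(g)$ and let $N$ be large. With probability at least $1-e^{-cN}$ over $\Phi$, site $0$ is good and the following holds. Let $u(n)$ be the supremum, over all sets of $n\ge1$ consecutive blocks, of the probability that site $0$ is down in all of them. Then*
$$u(n)\le\exp(-cN\log^2(n+1)).\tag{16}$$
*For the Poisson deployment, also*
$$u(n)\le C\exp\big(-n\exp(-e^{CN})\big).\tag{17}$$

*Proof:* See Appendix F. ∎

### D. Tail of the AoI

**Theorem 2.** *Let $g>1$ and $ge^{-g}<s<s_*(g)$. For all large $N$, with probability at least $1-e^{-cN}$ over $\Phi$, the typical link is stable and*
$$P_{\rm F}(x)\le Ce^{-cx}+e^{-cN},\qquad x\ge0,\tag{18}$$
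$$e^{-CN\log^2x}\le P_{\rm F}(x)\le e^{-cN\log^2x},\qquad x\ge N^2.\tag{19}$$
*For the Poisson deployment, the lower bound in (19) is restricted to $x\le\exp(e^{cN})$.*

*Proof:* By Lemma 4, $\mathbb P(Q_0(t)\ge x)\le Ce^{-cx}+2u(1)$. Together with (6) and (16), this gives (18).

Let $x\ge N^2$ and $n=\lfloor x/(32N)\rfloor$. Suppose that site $0$ is up in one of the $n$ blocks preceding the block of $t$. Then $Q_0(t)$ is at most $\beta N\le x/4$ plus the number of arrivals in the last $n\Delta$ slots. That number is less than $8nN\le x/4$, except with probability at most $e^{-nN}$. Hence
$$\mathbb P(Q_0(t)\ge x/2)\le u(n)+e^{-x/64}.\tag{20}$$
For large $N$ we have $\log(n+1)\ge\frac13\log x$ and $x/64\ge N\log^2x$. Stability and the upper bound in (19) now follow from (16) and (6).

For the lower bound, choose $\delta,\gamma>0$ with $ge^{-g+2\delta}\le(1-\gamma)s$. Then choose $L$ with $g\int_{|y|\le L-r}K\ge g-\delta$. Link $i$ is $(L,\gamma)$-overloaded whenever
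$$p\sum_{j\ne i:\ |X_j-y_i|\le L-r}K_{ij}\ge g-2\delta.$$
On the grid, the left side is a Riemann sum up to an error $p$. For large $N$, every link is therefore overloaded, and $n_m\le CNm^2$ for all $m\ge1$.

In the Poisson case, the Chernoff bound shows that a given link violates this inequality with probability at most $e^{-c_2N}$, for some $c_2>0$. Put $m_*=\lfloor e^{c_2N/4}\rfloor$. By the Mecke formula [19], the expected number of violating links with $|y_i|\le m_*L$ is at most $CNm_*^2e^{-c_2N}\le e^{-cN}$. Also, $n_m\le CNm^2$ for all $m\ge1$, except with probability at most $e^{-cN}$.

By (3), the constant $\Gamma$ in Theorem 1 can be chosen independently of $N$. Apply (13) with $m=\lceil c^{-1}\log x\rceil$. In the Poisson case we need $m\le m_*$, which gives the stated restriction. ∎

**Theorem 3.** *Consider the Poisson deployment with $g>1$ and $ge^{-g}<s<s_*(g)$. For all large $N$, with probability at least $1-e^{-cN}$ over $\Phi$,*
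$$\exp(-e^{CN})\le\liminf_{x\to\infty}\frac{-\log P_{\rm F}(x)}x\le\limsup_{x\to\infty}\frac{-\log P_{\rm F}(x)}x\le\exp(-e^{cN}).\tag{21}$$

*Proof:* The first inequality follows from (6), (17) and (20). For the last, take $m=m_*$ in (13). The upper limit is then at most $CNm_*^2e^{-cm_*}$, which is of the stated form. ∎

**Remark 1.** By (18) and (19), each moment of the steady-state normalized age is bounded uniformly in $N$. Under the scaling (3), a Geo/Geo/1 queue with bounded normalized mean age has load bounded away from one. By Lemma 1, its tail then decays at a rate bounded away from zero. Thus no choice of service probability in the decoupled model reproduces both the mean and the tail.

**Remark 2.** The two deployments differ because a Poisson network has empty regions. These act as anchors and drain a congested disk from within. They lie at distance $e^{\Theta(N)}$, and amplification over that distance produces the double exponential in (21).

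### E. Special Case Study

*1) Lighter loads and LCFS-PR.* The slow decay requires both FCFS and a load that is not below the saturation throughput.

**Proposition 1.** *Fix $g,s>0$. For all large $N$, with probability at least $1-e^{-cN}$ over $\Phi$, we have $P_{\rm L}(x)\le Ce^{-cx}$ for all $x\ge0$. If $s<ge^{-g}$, then also $P_{\rm F}(x)\le Ce^{-cx}$ for all $x\ge0$.*

*Proof:* Call a slot favorable if $\nu_0=1$ and link $0$ would succeed with all queues busy. Slots are favorable independently, with some probability $\hat\mu$. For any fixed $\eta>0$, (4) gives $\hat\mu\ge pp_0e^{-g-\eta}$, except on deployments of probability at most $e^{-cN}$.

Under LCFS-PR, $A(t)\le2n$ if $[t-2n,t-n)$ contains an arrival and $[t-n,t)$ contains a favorable slot. This fails with probability at most $e^{-\xi n}+e^{-\hat\mu n}$, which proves the first claim. For the second, $Q_0$ is dominated by a reference queue with service probability $\hat\mu$, and $\hat\mu\ge e^\eta\xi$ when $\eta$ is small. Apply (6) and (7). ∎

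*2) A traffic burst.* After a burst, the amplification is no longer a rare event.

**Corollary 2.** *Let $s>ge^{-g}$ and let $N$ be large. If every buffer starts with at least $N$ packets, then with probability at least $1-e^{-cN}$ over the deployment and the dynamics, the typical buffer stays nonempty for $\exp(e^{cN})$ slots.*

*Proof:* Use Appendix C with $v=1$ and $m=\lfloor e^{c'N}\rfloor\le m_*$. By (23), some $Z_i$ reaches $N$ with probability at most $CNm^2e^{-\vartheta N}$. This is at most $e^{-cN}$ when $c'$ is small. Otherwise (24) applies. ∎

*3) Width of the window.* Numerically, the interval $(ge^{-g},s_*(g))$ is about $(0.271,0.336)$ for $g=2$, $(0.073,0.211)$ for $g=4$, and $(0.015,0.112)$ for $g=6$. Letting $a\downarrow0$ in (10) shows that the ratio of its endpoints is at least $e^{g/2-1}$.

## IV. Conclusion

For dense ALOHA networks with $g>1$, the saturation throughput is the exact load at which the FCFS age of the typical link stops having a geometric tail with a rate independent of the density. Between this load and $s_*(g)$, the link remains stable with bounded normalized moments. Its tail, however, follows a log-squared law, and in a Poisson network its eventual decay rate is doubly exponentially small. LCFS-PR keeps a geometric tail. The advantage of LCFS-PR that [2] reports for the mean age is therefore much larger in the tail.

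We have not determined the constants in (19) and (21), or the order of the tail for $N\ll x<N^2$. We make no claim about stability for $s\ge s_*(g)$, and an upper bound matching Corollary 1 at moderate density remains open.

## Appendix

### A. Proof of Lemma 2

Discard the links with empty queues when computing successes. We first show that for every access vector $\nu$ and every $j$,
$$\sum_i\nu_i\pi_i(\nu)K_{ij}\le C_2.\tag{22}$$
Let $k_0=\min_{|x|\le r+2}K(x)$. If $n$ transmitting links have their receivers in one unit square, their success probabilities sum to at most $n(1-k_0)^{n-1}\le1/k_0$. Since $\alpha>2$, the suprema of $K(X_j-\cdot)$ over the squares of the unit grid have a uniformly bounded sum. This proves (22).

Let $\bar f_i(q)=(1-\xi)f_i(q)+\xi f_i(q+1)$. For a busy link in the given set, put $d_i=\log[\bar f_i(Q_i)/\bar f_i(Q_i-1)]\in[0,d_0]$. For all other links put $d_i=0$. With $Y=\sum_id_iS_i$, the left side of (9) equals $\mathbb E[e^{-Y}]\prod_i\bar f_i(Q_i)$.

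For $u\in[0,1]$, let $\mathbb P_u$ be the law with density proportional to $e^{-uY}$. Under this law, $\nu$ has density proportional to
$$G_u(\nu)=\prod_i\big(1-(1-e^{-ud_i})\nu_i\pi_i(\nu)\big).$$
Take $d_0\le1$, so that each factor lies in $[e^{-d_0},1]\subset[e^{-1},1]$. Switching $\nu_j$ from $0$ to $1$ lowers $\pi_i$ by $\pi_iK_{ij}$ for each $i\ne j$. By (22), it changes $\log G_u$ by at most $\delta=(1+eC_2)d_0$ in absolute value. Therefore, under $\mathbb P_u$, the probability that $\nu_j=1$ given all the other access variables lies in $[pe^{-\delta},pe^\delta]$.

Moreover, $\mathbb P_u(S_i=1\mid\nu)\ge e^{-d_0}\nu_i\pi_i(\nu)$. Integrate the coordinates of $\nu$ one at a time, first for finite products in (2) and then in the limit. For a busy link in the given set this yields
$$\mathbb E_uS_i\ge pp_0e^{-2\delta}\prod_{j\ne i}(1-pe^\delta K_{ij}\zeta_j)\ge pp_0\exp\Big(-2\delta-\frac{e^\delta I(y_i,t)}{1-pe^\delta}\Big)\ge\mu_i,$$
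provided that $d_0$ and $p$ are small. The last step uses $I(y_i,t)\le g+4\eta$.

Since $-\frac{d}{du}\log\mathbb Ee^{-uY}=\mathbb E_uY$, integration and convexity give
$$\mathbb Ee^{-Y}\le\prod_ie^{-d_i\mu_i}\le\prod_i\big(1-\mu_i+\mu_ie^{-d_i}\big).$$
Multiplying by $\prod_i\bar f_i(Q_i)$ proves (9). ∎

### B. Proof of Lemma 3

Choose $\eta>0$ with $s'=se^{6\eta}<s_*(g)$, and let $U(a)=a\log(ga/s')-a$. Let $\mathbb D$ be a disk. For measurable $f:\mathbb D\to[0,1]$, extended by zero, put
$$\mathcal E(f)=\int_{\mathbb D}\big[U(1-f)-U(1)+gf\big]-\frac g2\int f\,(J*f).$$
The admissible functions form a weakly compact subset of $L^2(\mathbb D)$. The first term is convex and continuous. The second is weakly continuous, since convolution with $J$ is a Hilbert–Schmidt operator on $L^2(\mathbb D)$. Hence a minimizer $f$ exists.

For a constant $a_0\in(0,1)$, as the radius of $\mathbb D$ grows,
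$$\frac{\mathcal E((1-a_0)\mathbf 1_{\mathbb D})}{|\mathbb D|}\to(1-a_0)\Big[1+\frac{a_0\log a_0}{1-a_0}+\frac{g(1+a_0)}2-\log\frac g{s'}\Big].$$
By (10), this limit is negative for some $a_0$. For a large disk, the minimizer is therefore not zero.

Put $a=1-f$ and $\psi=gJ*a$. Move from $f$ toward any admissible $1-\tilde a$ and use the convexity of $U$. This gives $\int_{\mathbb D}[U(\tilde a)-\psi\tilde a]\ge\int_{\mathbb D}[U(a)-\psi a]$. Pointwise minimization then shows that $a=\min\{1,(s'/g)e^\psi\}$ almost everywhere on $\mathbb D$. Modify $a$ on a null set so that this holds everywhere on $\mathbb D$. The set $\Omega=\{a<1\}$ is bounded and nonempty, and a translation places $0$ in it. ∎

### C. Proof of Theorem 1

Move the time origin to a sufficiently late slot. Let $b=1+\gamma/(2\Gamma)$, let $v\ge1$, and put $t_k=vb^k/\xi$. For each of the $n_m$ links with $|y_i|\le mL$, let $k(i)$ be the largest $k\le m$ such that $|y_i|\le(m-k)L$. In particular, $k(0)=m$.

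Consider an auxiliary network with the same access and fading variables. In it, each of these links is treated as busy exactly in the slots $0\le t\le t_{k(i)}$, and all other links are silent. Its success indicators $\hat S_i(t)$ are independent over time. Put
$$W_i(t)=\sum_{u=0}^{t-1}\big(\hat S_i(u)-B_i(u+1)\big),\qquad Z_i=\max_{0\le t\le t_{k(i)}}\Big(W_i(t)+\frac{\gamma\xi t}6\Big).$$

Suppose that $k=k(i)\ge1$. Every link $j$ with $|y_j-y_i|\le L$ has $k(j)\ge k-1$. By (12), $\mathbb E\hat S_i(u)\le(1-\gamma)\xi$ for $u\le t_{k-1}$. At all times, $\mathbb E\hat S_i(u)\le p\le\Gamma\xi$. Since $t_k-t_{k-1}=\gamma t_{k-1}/(2\Gamma)$ and $b\le3/2$, we obtain for $t\le t_k$
$$\mathbb EW_i(t)\le-\gamma\xi\min\{t,t_{k-1}\}+\Gamma\xi(t-t_{k-1})^+\le-\gamma\xi t/3.$$
If $k(i)=0$, then $\mathbb EW_i(t)\le(\Gamma+1)v-\gamma\xi t/3$ for $t\le t_0$.

The centered increments of $W_i$ are independent and bounded by $2$, with variance at most $(\Gamma+1)\xi$. For $\vartheta=\gamma/(6(\Gamma+1))$, the process $\exp\big(\vartheta(W_i(t)-\mathbb EW_i(t)-\gamma\xi t/6)\big)$ is therefore a supermartingale. The maximal inequality gives, for every $i$ and $z\ge0$,
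$$\mathbb P\big(Z_i\ge(\Gamma+1)v+z\big)\le e^{-\vartheta z}.\tag{23}$$
In particular, $\mathbb EZ_i\le Cv$.

We claim that if $Q_i(0)>Z_i$ for all $n_m$ links, then
$$Q_i(t)\ge Q_i(0)-W_i(t)>\gamma\xi t/6,\qquad0\le t\le t_{k(i)}.\tag{24}$$
Indeed, suppose that (24) holds up to time $t$. Then every auxiliary transmitter in slot $t$ is also a true transmitter. Hence $S_i(t)\le\hat S_i(t)$ whenever $t\le t_{k(i)}$, and the induction continues.

The $Z_i$ are bounded and independent of the past. Given their values, consider for each $i$ the last $\lfloor Z_i\rfloor+1$ windows of $\lceil1/\xi\rceil$ slots before time $0$. Require that link $i$ has no access and at least one arrival in each of them. These requirements are independent, each has probability at least $e^{-2\Gamma-1}$, and together they force $Q_i(0)>Z_i$ for all $i$. By Jensen's inequality, (24) holds with probability at least
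$$\mathbb E\exp\Big(-(2\Gamma+1)\sum_i(Z_i+1)\Big)\ge e^{-Cvn_m}.$$

Choose $v=\max\{1,(1+12\Gamma(x+1)/\gamma)b^{-m}\}$. Then (24) gives $Q_0(\lfloor t_m\rfloor)>2\Gamma(x+1)$. By Markov's inequality, with conditional probability at least $1/2$, link $0$ has at most $2\Gamma(x+1)$ accesses in the next $\lfloor x/\xi\rfloor+1$ slots. Under FCFS, no packet generated after time $\lfloor t_m\rfloor$ is then delivered in those slots, so the age exceeds $x/\xi$. Since $v\le C(1+xb^{-m})$, this proves (13). ∎

### D. Proof of Lemma 4

Take $\eta,\Omega,a,\psi$ from Lemma 3, and note that $0\le\psi\le g$. The function $\log K$ is Lipschitz. We can therefore choose $\ell>0$ with the following property: if a nonnegative mixture of translates of $K$ is at most $g+2\eta$ at a point, then within distance $2\ell$ it exceeds its value at that point by at most $\eta$. Both $\psi$ and $I(\cdot,t)$ are such mixtures.

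For $z\in\ell\mathbb Z^2$, let $\mathcal C_z=\{i:y_i\in z+\Omega\}$. Let $\mathcal P_z$ be the finite set of lattice points at distance at most $2\ell$ from $z+\Omega$.

*1) Good sites.* Declare $z$ good if
$$p\sum_jK(X_j-y)\,a(y_j-z)\le\psi(y-z)+\eta\quad\text{for all }y\in\mathcal P_z.\tag{25}$$
Since $a\ge s/g$ on $\Omega$, a good site has $|\mathcal C_z|\le CN$.

To prove property 1, choose a point $y^z\in\mathcal P_z$ for each $z\in S$; there are at most $C^{|S|}$ choices. Put $F(X,y)=\sum_{z\in S}K(X-y^z)a(y-z)$. This function is bounded uniformly in $S$, and
$$N\!\int\! F=\frac1p\sum_{z\in S}\psi(y^z-z)\le\frac{g|S|}p.$$
Now apply (4) with $u=\eta|S|/p$ and a small constant $\vartheta$. Monotonicity in $\Phi$ is clear from (25).

*2) Test supermartingales.* Say that $z$ is *quiet* in slot $t$ if $I(y,t)\le\psi(y-z)+2\eta$ for all $y\in\mathcal P_z$. A slot is *sheltered* for $z$ if some site $z'$, equal or adjacent to $z$, is quiet in it.

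In such a slot, take $i\in\mathcal C_z$ and let $y$ be a lattice point nearest to $y_i$. Then $|(y-z')-(y_i-z)|\le2\ell$, so $y\in\mathcal P_{z'}$ and
$$I(y_i,t)\le I(y,t)+\eta\le\psi(y-z')+3\eta\le\psi(y_i-z)+4\eta.$$
Lemma 2 therefore applies to the links of $\mathcal C_z$ with $\mu_i=pp_0e^{-\psi(y_i-z)-5\eta}$. By (11),
$$\xi/\mu_i=e^{-\eta}a(y_i-z)\le e^{-\eta}.\tag{26}$$

Given times $t_0<t_1$ and functions $f_i$, $i\in\mathcal C_z$, as in Lemma 2, put $\varphi_i(t,q)=\mathbb E_qf_i(\tilde Q_i(t_1-t))$. Reference queues started at $q+1$ and at $q$ can be coupled to differ by $0$ or $1$. Hence $\varphi_i(t,\cdot)$ obeys the same ratio bounds as $f_i$. Consider the process
$$\prod_{i\in\mathcal C_z}\frac{\varphi_i(t,Q_i(t))}{\varphi_i(t_0,Q_i(t_0))}.$$
Set it equal to $1$ before $t_0$. Freeze it at $t_1$, or at the first unsheltered slot from $t_0$ on if that comes earlier. We call the result a *test*.

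By Lemma 2, a test is a supermartingale. So is any finite product of tests that never use the same link in the same slot. The absence of arrivals at times $t\le0$ does not affect this, since $\varphi_i$ is nondecreasing in $q$.

*3) Faults.* Fix $d=\min\{d_0,\eta/2,\eta/(2g+2\eta)\}$, take $c_1,C_1$ from Lemma 1, and put $\beta=c_1/(2d)$. Let
$$h_z(n)=\max_{i\in\mathcal C_z}\frac{Q_i(n\Delta)}{\beta N},$$
where an empty maximum is $0$. A good site $z$ is up in block $n$ if it is quiet throughout the block and $h_z(n),h_z(n+1)\le1$. Let $w(z,n)$ be the largest of the following three numbers.

- **(F1)** The largest integer $k\ge0$ such that some link of $\mathcal C_z$ receives at least $8kN$ packets during $(n\Delta,(n+1)\Delta]$. It is $0$ if $\mathcal C_z$ is empty.
- **(F2)** The indicator that every slot of block $n$ is sheltered, but $h_z(n+1)>\max\{1,h_z(n)-1\}$.
- **(F3)** The indicator that $h_z(n-1)\le1$ and that, for some $t$ in block $n$, all slots in $[(n-1)\Delta,t)$ are sheltered but $z$ is not quiet in slot $t$.

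For $n<0$, every good site is up and has no fault.

*4) Verification of (R1).* Suppose that $z$ is up in block $n-1$ and $w(z,n)=0$. The absence of (F3) shows, slot by slot, that $z$ is quiet throughout block $n$. The absence of (F2) then gives $h_z(n+1)\le1$.

*5) Verification of (R2).* Let $z$ be up at $n_0$ and down throughout $U=(n_0,n_1]$. Put $E=|D_{z'}\cap U|$ and $W=w(z,U)$. By (R1), $W\ge1$. Call a block of $U$ *clean* if $z'$ is up and $z$ has no fault in it. At most $E+W$ blocks are not clean.

The integer $\bar h(n)=(\lceil h_z(n)\rceil-1)^+$ vanishes at $n_0+1$. In a clean block, $\bar h(n+1)\le(\bar h(n)-1)^+$. In any other block, $\bar h$ increases by at most $1+8(w(z,n)+1)/\beta$. Hence all but $C(E+W)$ blocks $n\in U$ are clean with $\bar h(n)=0$.

Two such blocks cannot be consecutive, because the absence of (F2) and (F3) would make $z$ up in the second. Thus $|U|\le2C(E+W)+1\le M_0(E+W)$, for an integer $M_0\ge2$ independent of $N$.

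*6) Verification of (R3).* For a given link, the event in (F1) has probability at most $e^{-kN}$ by the Chernoff bound.

If (F2) occurs, some $i\in\mathcal C_z$ has $Q_i((n+1)\Delta)>\max\{\beta N,q-\beta N\}$, where $q=Q_i(n\Delta)$. Use the test over block $n$ with $f_i(q')=e^{dq'}$ and all other functions equal to $1$. By (7), its final value is at least
$$\frac{e^{d\max\{\beta N,\,q-\beta N\}}}{e^{dq-2d\beta N}+C_1}\ge\frac{e^{d\beta N}}{1+C_1}.$$

If (F3) occurs, quietness fails at some slot $t$ and some point $y\in\mathcal P_z$. Write $K_i=K(X_i-y)$ and $a_i=a(y_i-z)$. Use the test from $(n-1)\Delta$ to $t$ with $f_i(q)=\exp(dK_i\mathbf 1\{q>0\})$. By (7) and (26), the reference queue of link $i$ is busy at time $t$ with probability at most $e^{-\eta}a_i+e^{-d\beta N}$. For large $N$ this is at most $a_i$. The logarithm of the denominator of the test is therefore at most $(d+d^2)\sum_{i\in\mathcal C_z}K_ia_i$.

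Since $a_j=1\ge\zeta_j$ outside $\mathcal C_z$, the failure of quietness and (25) give $\sum_{i\in\mathcal C_z}K_i(\zeta_i(t)-a_i)>\eta/p$. So the logarithm of the final value of the test is at least
$$\frac{d\eta-d^2(g+\eta)}p\ge cN.$$

Now suppose that $w(z,n)\ge k_{z,n}$ for all $(z,n)$. For each pair with $k_{z,n}\ge1$, specify the type of fault and the link, or the slot and point, responsible for it. There are at most $CN^2$ choices per pair. Types (F2) and (F3) arise only when $k_{z,n}=1$.

Color the pairs with a bounded number of colors, so that distinct pairs of one color have disjoint sets $\mathcal C_z$ or block indices at least $2$ apart. Some combination of color and type carries a fixed fraction of $\sum k_{z,n}$. If the type is (F1), use the independence of the arrivals. Otherwise, apply Markov's inequality to the product of the corresponding tests. In either case the specification has probability at most $e^{-cN\sum k_{z,n}}$. Summing over the specifications proves (R3) for large $N$.

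*7) Properties 2 and 3.* Link $0$ belongs to $\mathcal C_0$, which gives the first part of property 2. For the second part, use the test with $f_0(q)=e^{dq}$ from $(n-1)\Delta$ to $t$. On the stated event, its final value is at least $e^{dx}/(1+C_1)$.

Finally, if $\mathcal C_z$ is empty, then (25) bounds the field even when all links are busy. Such a good site is always up, and hence is an anchor. ∎

### E. Proof of Lemma 5

Put $\kappa=\Lambda^2-1$ and $T_*=M^{4\Lambda}<T$. We shall use $\Lambda^2\le M^\Lambda$. For a good box $\mathcal B$, let $\mathcal B^\circ$ be its set of good sites, and put $W_m=w(\mathcal B^\circ,\mathcal T_m)$. Call a time *clear* if all sites of $\mathcal B^\circ$ are up at it.

Declare $\mathcal B$ down at $m$ if $\mathcal T_m$ contains more than $T_*$ times that are not clear, or if $W_m\ge2\kappa$. Call $m$ a *relapse* if $\mathcal B$ is down at $m$ and $\mathcal T_{m-1}$ contains a clear time. Go through the relapses in increasing order, and *mark* $m$ unless $m-1$ is marked. Define
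$$w'(\mathcal B,m)=\max\big\{\mathbf 1\{m\text{ is marked}\},\lfloor W_m/(2\kappa)\rfloor\big\}.$$
If $\mathcal B$ is up at $m-1$ and down at $m$, then $m$ is marked. This proves (R1).

*1) Paths.* Any two sites of $\mathcal B^\circ$ are joined within $\mathcal B^\circ$ by a path of length at most $2\Lambda$.

If $\mathcal B'$ is an adjacent good box, every site of $\mathcal B^\circ$ is joined to a good site of $\mathcal B'$ by a path of length at most $\Lambda+3$ whose other sites lie in $\mathcal B^\circ$. To see this, suppose that the boxes are side by side. Take one horizontal step within $\mathcal B$ if the starting column contains its bad site. Take at most two vertical steps to a row that has no bad site in either box. Then follow that row.

Let $n_0$ be clear and let $U=(n_0,n_1]$. Let $z_0,\dots,z_l$ be a self-avoiding path of good sites with $z_1,\dots,z_l\in\mathcal B^\circ$. Repeated use of (R2) gives
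$$|D_{z_l}\cap U|\le M^l\big(|D_{z_0}\cap U|+w(\mathcal B^\circ,U)\big).\tag{27}$$

*2) Verification of (R3).* A relapse $m$ requires $W_{m-1}+W_m\ge\kappa$. Otherwise, since $|\mathcal B^\circ|\ge\kappa$, some site $z_0\in\mathcal B^\circ$ has no fault in these two intervals. By (R1), it stays up from a clear time in $\mathcal T_{m-1}$ to the end of $\mathcal T_m$. By (27), at most $\Lambda^2M^{2\Lambda}\kappa\le T_*$ times in $\mathcal T_m$ are not clear. Then $\mathcal B$ is up at $m$, a contradiction.

Suppose that $w'(\mathcal B,m)\ge k_{\mathcal B,m}$ for all pairs. We assign to each pair $\kappa k_{\mathcal B,m}$ faults from $\mathcal B^\circ\times(\mathcal T_{m-1}\cup\mathcal T_m)$, counted with multiplicity, using no fault twice.

First treat the pairs with $\lfloor W_m/(2\kappa)\rfloor<k_{\mathcal B,m}$. They are marked and have $k_{\mathcal B,m}=1$, so enough faults are available. Marked indices of one box differ by at least $2$. These assignments are therefore disjoint, and they remove at most $\kappa$ faults from any one interval of any box. Every remaining pair with $k_{\mathcal B,m}\ge1$ has $W_m\ge2\kappa k_{\mathcal B,m}$, so enough faults are left in $\mathcal T_m$ itself.

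There are at most $(2\Lambda^2T)^{\kappa\sum k}$ possible assignments. By (R3) for the original system, each is present with probability at most $\varepsilon^{\kappa\sum k}$. Since $2\Lambda^2T\le M^{12\Lambda}$, the value of $\varepsilon'$ in (14) follows.

*3) Verification of (R2).* Let $\mathcal B$ be up at $m_0$ and down at the next $n\ge1$ indices. Let $W\ge1$ be the sum of $w'(\mathcal B,\cdot)$ over this run. Let $E$ be the number of indices of the run at which $\mathcal B'$ is down.

Every unmarked relapse directly follows a marked one, so the run contains at most $2W$ relapses. Its first index is a relapse. Each of its intervals that has a clear time, except possibly the last interval of the run, is followed by a further relapse. Hence at least $n-2W$ intervals of the run have no clear time.

Take a clear time $n_0\in\mathcal T_{m_0}$, and let $U=(n_0,n_1]$ extend to the end of the run. Then $w(\mathcal B^\circ,U)\le2\kappa(W+n+1)$. Every good site $z_0$ of $\mathcal B'$ satisfies $|D_{z_0}\cap U|\le(E+1)T+nT_*$. Summing (27) over the sites of $\mathcal B^\circ$ gives
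$$\begin{aligned}(n-2W)T&\le\Lambda^2M^{\Lambda+3}\big[(E+1)T+nT_*+2\kappa(W+n+1)\big]\\&\le\Lambda^2M^{\Lambda+3}(E+1)T+(n+W)T/2.\end{aligned}$$
Therefore $n\le5W+2\Lambda^2M^{\Lambda+3}(E+1)\le M'(E+W)$.

*4) The remaining claims.* If $\mathcal B^\circ$ contains an anchor, start the paths at a fictitious neighbor of the anchor that is never down. The same calculation gives
$$(n-2W)T\le2\kappa\Lambda^2M^{2\Lambda+1}(W+n+1)\le(n+W)T/2.$$
Thus $n\le5W$, and $\mathcal B$ is an anchor.

A site that is down throughout $\mathcal T_m$ makes $\mathcal B$ down at $m$, because $T>T_*$. Finally, if $\mathcal B$ is up at $m-1$ and $z$ has no fault in $\mathcal T_{m-1}\cup\mathcal T_m$, then $z$ is up throughout $\mathcal T_m$. This proves (15). ∎

### F. Proof of Lemma 6

The *standard* sequence of scales is $\Lambda_k=2^{k+2}$, $k\ge0$. Call a sequence *admissible* if it differs from the standard one at no more than one index $k$, at which $4\le\Lambda_k\le2^{k+2}$. Starting from Lemma 4, apply Lemma 5 repeatedly along such a sequence.

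At level $k$, denote the parameters by $(M_k,\varepsilon_k)$ and put $T_k=M_k^{10\Lambda_k}$. A level-$k$ site is a square of $R_k=\Lambda_0\cdots\Lambda_{k-1}$ original sites per side. A level-$k$ time step lasts $\tau_k=T_0\cdots T_{k-1}$ blocks.

*1) Parameters.* We have $R_k\ge4^k$ and $\Lambda_k\le4R_k^{1/2}$. The sums $\sum_k\Lambda_k^{-1}\log\Lambda_k$ and $\sum_k\Lambda_k/R_k$ are bounded uniformly over admissible sequences. By (14),
$$\log M_{k+1}\le\Lambda_k\big(1+C\Lambda_k^{-1}\log\Lambda_k\big)\log M_k,$$
so $\log M_k\le CR_k$. For $e_k=R_k^{-2}\log(1/\varepsilon_k)$, (14) then gives
$$e_{k+1}\ge(1-\Lambda_k^{-2})(e_k-C\Lambda_k/R_k).$$
Hence $e_k\ge ce_0-C$. For large $N$, uniformly in $k$ and in the sequence,
$$M_k\le e^{CR_k},\qquad\tau_k\le e^{C_3R_k},\qquad\varepsilon_k\le e^{-cNR_k^2}.\tag{28}$$

*2) The deployment.* A bad box contains two bad sites. By property 1 of Lemma 4 and induction, any $j$ given level-$k$ sites are all bad with probability at most $q_k^j$, where $q_0=e^{-cN}$ and $q_{k+1}=(4^{k+2}q_k)^2$. For large $N$, this gives $q_k\le\exp(-cN2^k)$.

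There are at most $2^{k+2}$ admissible initial segments of length $k$. Except with probability $\sum_k2^{k+2}q_k\le e^{-cN}$, the site containing the origin is therefore good at every level of every admissible sequence. We work on this event.

*3) Proof of (16).* Apply (15) successively from level $k$ upward. The time index decreases at each step while it is nonnegative, and every good site is up at negative times. So at any given time, the level-$k$ site containing the origin is down with probability at most
$$\sum_{j\ge k}2T_j\varepsilon_j\le\sum_{j\ge k}2e^{C\Lambda_jR_j-cNR_j^2}\le e^{-cNR_k^2}.$$
If site $0$ is down in $n\ge2\tau_k$ consecutive blocks, these cover a whole level-$k$ time step. By Lemma 5, the level-$k$ site is down at that step.

For every $R\ge1$, some admissible sequence has a level with $R/4<R_k\le R$. To find it, take the last standard level with $R_k\le R$. If $R\ge4R_k$, append the factor $\lfloor R/R_k\rfloor$. Taking $R=C_3^{-1}\log(n/2)$ proves (16) whenever $R\ge1$. For the remaining bounded range of $n$, use the bound $u(n)\le e^{-cN}$ from level $0$.

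*4) Proof of (17).* Use the standard sequence, and let $k$ be the first level with $R_k\ge e^{(|\Omega|+1)N}$. Then $R_k\le e^{CN}$. In the level-$k$ square containing the origin, choose at least $cR_k^2$ original sites $z$ whose sets $z+\Omega$ are disjoint and avoid $y_0$.

The events $V_z=\{\mathcal C_z=\emptyset\}$ are independent, each with probability $e^{-N|\Omega|}$. The expected number $\bar n$ of those that occur is at least $e^N$. By Chebyshev's inequality, at least $\bar n/2$ occur, except with probability $4e^{-N}$.

Let $V_z'$ be the event that $z$, or some box containing it, is bad. Its probability is at most $\sum_jq_j\le e^{-cN}$. The event $V_z'$ is increasing in $\Phi$, while $V_z$ is decreasing. The Harris–FKG inequality for Poisson processes [19] states that two such events are negatively correlated. So the expected number of chosen sites at which both occur is at most $e^{-cN}\bar n$. By Markov's inequality, there are fewer than $\bar n/2$ such sites, except with probability $2e^{-cN}$.

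Outside these exceptional events, some chosen site satisfies $V_z$ but not $V_z'$. By Lemmas 4 and 5, the level-$k$ site containing the origin is then an anchor.

Suppose that this anchor is down at $n'\ge1$ consecutive times ending at $n_1$. Apply the anchor inequality from its last up time. It follows that, for some integer $j\ge n'/M_k$, it has at least $j$ faults in $(n_1-jM_k,n_1]$. There are at most $(e(M_k+1))^j$ multisets of $j$ times in this interval. By (R3) and (28), the probability of the run is at most
$$\sum_{j\ge n'/M_k}\big(e(M_k+1)\varepsilon_k\big)^j\le2e^{-n'/M_k}.$$
A run of $n$ blocks covers at least $n/\tau_k-2$ level-$k$ time steps. Hence $u(n)\le C\exp(-n/(\tau_kM_k))$. Since $\tau_kM_k\le e^{CR_k}\le\exp(e^{CN})$, this proves (17). ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

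[2] H. H. Yang, C. Xu, X. Wang, D. Feng, and T. Q. S. Quek, "Understanding age of information in large-scale wireless networks," arXiv:2012.12472, 2020.

[3] G. Chisci, H. ElSawy, A. Conti, M.-S. Alouini, and M. Z. Win, "Uncoordinated massive wireless networks: Spatiotemporal models and multiaccess strategies," *IEEE/ACM Trans. Netw.*, vol. 27, no. 3, 2019.

[4] H. H. Yang, T. Q. S. Quek, and H. V. Poor, "A unified framework for SINR analysis in Poisson networks with traffic dynamics," arXiv:2007.10821, 2020.

[5] R. Devassy, G. Durisi, G. C. Ferrante, O. Simeone, and E. Uysal, "Reliable transmission of short packets through queues and noisy channels under latency and peak-age violation guarantees," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 4, 2019.

[6] Y. Zhong, M. Haenggi, T. Q. S. Quek, and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, vol. 64, no. 7, 2016.

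[7] C. Bordenave, D. McDonald, and A. Proutière, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023, 2008.

[8] A. Sankararaman, F. Baccelli, and S. Foss, "Interference queueing networks on grids," *Ann. Appl. Probab.*, vol. 29, no. 5, 2019.

[9] S. Banerjee and A. Sankararaman, "Ergodicity and steady state analysis for interference queueing networks," arXiv:2005.13051, 2020.

[10] F. Baccelli and B. Błaszczyszyn, "A new phase transition for local delays in MANETs," in *Proc. IEEE INFOCOM*, 2010.

[11] D. Gamarnik and S. Meyn, "On exponential ergodicity of multiclass queueing networks," arXiv:math/0612544, 2006.

[12] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, no. 4, 1975.

[13] A. AlAmmouri, J. G. Andrews, and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683, 2019.

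[14] S. Janson, "Poisson approximation for large deviations," *Random Struct. Algorithms*, vol. 1, no. 2, 1990.

[15] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[16] P. Gács and J. Reif, "A simple three-dimensional real-time reliable cellular array," *J. Comput. Syst. Sci.*, vol. 36, no. 2, 1988.

[17] M. Bramson and L. Gray, "A useful renormalization argument," in *Random Walks, Brownian Motion, and Interacting Particle Systems*. Birkhäuser, 1991.

[18] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Math. Proc. Cambridge Philos. Soc.*, vol. 58, no. 3, 1962.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
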